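\documentclass[12pt, a4paper]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsthm, amsmath, amssymb}
\usepackage[round]{natbib}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{The Limits of Information Design without Redundant Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\citet{kuwahara} shows that the revelation principle for market segmentation can fail when the price must be a function of the seller's posterior. We study the same restriction in games, where it says that strategies depend only on hierarchies of beliefs about the state. For every game with finitely many players, standard Borel action and state spaces, and bounded Borel payoffs, we characterize the Bayes correlated equilibria that remain exact equilibrium outcomes, both in pure and in mixed strategies. Whenever pure strategies can produce an outcome, a recommendation and one additional bit per player are enough. The restriction can lower a designer's value. However, in finite games with at least two states and generic payoffs, every outcome in the relative interior of the Bayes correlated equilibrium polytope is produced by pure strategies that depend only on first-order beliefs. In generic finite two-player games, with mixing allowed, the outcomes lost are exactly those that correlate actions when the state is common knowledge.
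\end{abstract}

\section{Introduction}
\citet{bm} show that the outcomes a game can have in equilibrium, as the information structure varies, are exactly its Bayes correlated equilibria (BCE). Their argument replaces each signal by the action it induces. \citet{kuwahara} identifies a difficulty with this step in the price discrimination model of \citet{bbm}. Two recommended prices may induce the same posterior, and a seller who responds only to the posterior cannot tell them apart. He also shows that the surplus triangle survives, except in one special market.
\par

The difficulty is more serious with several players. The counterpart of a posterior is then a hierarchy of beliefs \citep{mz}, and information design can be posed as the choice of a distribution over hierarchies \citep{mpt}. Distinct signals with the same hierarchy, known as redundant types, act as a correlating device, which private randomization cannot replace. It is well understood that they matter when the hierarchies are held fixed \citep{ep, dfm, liu}. We ask whether they matter when the hierarchies can be chosen freely: which BCE can be explained by what the players believe about the state and about each other's beliefs?
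\par

In this paper, we first show that redundant types can be indispensable, even for approximating a designer's value (Section \ref{sec: examples}). We then answer the question for all games with finitely many players, standard Borel action and state spaces, and bounded Borel payoffs (Section \ref{sec: main}). Given a BCE, we identify the \emph{rigid} actions, at which incentives leave no freedom in the player's hierarchy. The BCE can be implemented in pure strategies without redundant types if and only if rigid actions have distinct hierarchies, and in that case two signals per action suffice. It can be implemented in mixed strategies if and only if rigid actions with the same hierarchy carry the same belief about the state and the opponents' actions. In finite games, both conditions can be checked in polynomial time.
\par

We next determine how much is lost in finite games with generic payoffs (Section \ref{sec: generic}). With at least two states, the whole relative interior of the BCE polytope is implemented exactly by pure strategies that depend only on first-order beliefs. With two players and mixed strategies, the only obstruction is correlated play under common knowledge of the state.
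\par

The closest result is due to \citet{bmv}. With at least two states, they embed a correlating device in small perturbations of first-order beliefs, and obtain an \emph{approximate} equilibrium on a nearby information structure without redundant types. We also hide labels in beliefs, but we keep both the equilibrium and the outcome exact. This is sometimes impossible, and it sometimes requires beliefs of higher order. The form of our pure-strategy criterion, an iterated deletion followed by an injectivity condition, comes from \citet{du}. Building on \citet{bf}, he characterizes the correlated equilibria of finite complete-information games in which actions are determined by hierarchies of beliefs about \emph{play}, and shows that most correlated equilibria qualify. Beliefs about play automatically separate two actions taken under different conjectures, whereas beliefs about the state need not. Finally, our density theorem follows the plan of \citet{dr}, who perturb payoffs to prove that separated BCE are generically dense. They also prove generic density of strict BCE for a single player, which we extend to any number of players when there are at least two states.

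\section{Model}\label{sec: model}
We use the framework of \citet{bm}, with no prior private information. There is a finite set $I$ of players and a state $\theta\in\Theta$ with prior $\psi$. Player $i$ chooses $a_i\in A_i$ and receives $u_i(a,\theta)$, where $a\in A\triangleq\prod_i A_i$. Throughout, spaces are standard Borel, sets and functions are Borel, and each $u_i$ is bounded. The game is \emph{finite} if $A$ and $\Theta$ are finite and $\psi$ has full support. A random variable $X$ \emph{determines} $Y$ on an event if $Y$ equals a function of $X$ almost surely on that event.
\par

An \emph{information structure} consists of signal spaces $T_i$ and a distribution of $(t,\theta)\in\prod_iT_i\times\Theta$ with marginal $\psi$. A strategy is a map $\sigma_i:T_i\to\Delta(A_i)$, and players randomize independently given their signals. An \emph{equilibrium} is a strategy profile at which no player can raise her ex ante payoff by deviating. Its \emph{outcome} is the distribution of $(a,\theta)$. When we say that $\mu$ is the outcome of an equilibrium with some property, we mean that some information structure has such an equilibrium. Uniqueness is not required.
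\par

Let $H_i^0$ be a singleton and let $H_i^{k+1}\triangleq\Delta(\Theta\times H_{-i}^k)$. Beliefs are defined recursively: $h_i^0$ is constant, and
\[
h_i^{k+1}(t_i)\triangleq\text{the conditional distribution of }\bigl(\theta,h_{-i}^k(t_{-i})\bigr)\text{ given }t_i.
\]
Note that $h_i^{k+1}$ determines $h_i^k$. The \emph{hierarchy} of player $i$ is $h_i^\infty\triangleq(h_i^1,h_i^2,\ldots)$. For $k\in\{1,2,\ldots,\infty\}$, an equilibrium is \emph{of order $k$} if $h_i^k$ determines $\sigma_i(t_i)$ for every $i$. An equilibrium of order $\infty$ is called \emph{belief-based}.
\par

An information structure is \emph{non-redundant} if $h_i^\infty$ determines $t_i$ for every $i$. All equilibria of such a structure are belief-based. Conversely, replacing each signal by its hierarchy leaves the beliefs of every order unchanged, by induction and iterated expectations. Hence, the outcomes of belief-based equilibria are exactly the equilibrium outcomes of non-redundant structures.
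\par

A finite measure $\nu$ on $A\times\Theta$ is \emph{obedient for $i$} if
\[
\int\bigl[u_i(a,\theta)-u_i(\delta(a_i),a_{-i},\theta)\bigr]\,d\nu\geq0\quad\text{for all }\delta:A_i\to A_i.
\]
A \emph{BCE} is a distribution $\mu\in\Delta(A\times\Theta)$ with marginal $\psi$ that is obedient for every player. Its \emph{direct structure} draws $(a,\theta)$ from $\mu$ and sends $a_i$ to player $i$. We write $g_i^k(a_i)$ for the belief $h_i^k$ in the direct structure. We write $\mu_{a_i}$ for the conditional distribution of $(a_{-i},\theta)$ given $a_i$, and call it the \emph{conjecture} at $a_i$.

\begin{lem}[Theorem 1 of \citet{bm}]\label{lem: bm}
A distribution is the outcome of an equilibrium if and only if it is a BCE. In that case, following the recommendations is an equilibrium of its direct structure.
\end{lem}
The original statement is for finite games, and the argument is the same here. Replacing $a_i$ by $\delta(a_i)$ is a feasible deviation in any structure, and every deviation in the direct structure is a mixture of deviations of this kind.

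\section{The Revelation Principle without Redundant Types}\label{sec: examples}
Hierarchies are rich objects when there are two or more states, so one might expect the following strengthening of Lemma \ref{lem: bm}.
\begin{claim}\label{claim}
If $|\Theta|\geq2$, every BCE is the outcome of a belief-based equilibrium, or at least a limit of such outcomes.
\end{claim}
The next example shows that even the weaker version is false.
\\[1em]
\textbf{Example 1:}
There are two players, and $\theta$ is uniform on $\{-1,1\}$. Player $i$ chooses a move $c_i\in\{C,D\}$ and a bet $y_i\in\{-1,0,1\}$. Her payoff is
\[
u_i=w(c_i,c_j)+y_i\theta+|y_i||y_j|-10|y_j|,
\]
where $w(C,C)=6$, $w(C,D)=2$, $w(D,C)=7$, and $w(D,D)=0$. Let $\mu$ be the outcome in which nobody bets and $(c_1,c_2)$ is uniform on $\{(C,C),(C,D),(D,C)\}$, independently of $\theta$. This is a BCE with total payoff $10$.
\par

Now take any belief-based equilibrium. The choice $y_i=0$ is optimal only if player $i$ regards the states as equally likely and is certain that $y_j=0$. By induction on the order of beliefs, almost all signals at which she may choose $y_i=0$ have the same hierarchy. She therefore uses the same mixed action at all of them. Conditional on no bets, the moves thus form a Nash equilibrium of $w$, whose total payoff is at most $28/3$. If somebody bets, the total payoff is at most $3$. Hence, no belief-based equilibrium has total payoff above $28/3<10$.
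\\\par

In Example 1, the two recommendations of each player have the same hierarchy in the direct structure. This alone does not prevent implementation, as the next example shows.
\\[1em]
\textbf{Example 2:}
Remove the option to bet from player 1, and keep $\mu$. Player 2 must still regard the states as equally likely. In an equilibrium of order one, her move would then be independent of her opponent's, so no such equilibrium has outcome $\mu$.
\par

Suppose, however, that player 1 receives a bit along with her recommendation. The bit equals $\theta$ with probability $3/4$ if she is told $C$, and with probability $2/3$ if she is told $D$. It says nothing about $c_2$, so the recommendations remain optimal. The first-order belief of player 1 now reveals her move. Player 2 is certain that the bit has precision $3/4$ when told $D$, and assigns probability $1/2$ to that precision when told $C$. Thus, $\mu$ is the outcome of a pure equilibrium of order two.
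\\\par

The examples suggest that what matters is whether a player's beliefs can be moved without disturbing incentives. They can be moved directly, as for player 1, or through the beliefs of an opponent, as for player 2.

\section{A Revised Revelation Principle}\label{sec: main}
Fix a BCE $\mu$. A \emph{split} for player $i$ is a function $f:A\times\Theta\to[-1,1]$ such that $\E_\mu[f\mid a_i]=0$ and both $(1+f)\mu$ and $(1-f)\mu$ are obedient for $i$. It describes a bit, equal to $\pm1$ with probability $(1\pm f)/2$, that player $i$ can be shown without wanting to change her action.
\par

We define sets $A_i=R_i^0\supset R_i^1\supset\cdots$ recursively. Given $(R_j^k)_{j\in I}$, call a set $C\subset R_i^k$ \emph{admissible} if it satisfies two conditions:
\begin{enumerate}
\item[(R1)] Almost surely on $\{a_i\in C\}$, we have $a_j\in R_j^k$ for all $j\neq i$.
\item[(R2)] For every split $f$ for $i$ and every $E\subset\Theta\times H_{-i}^k$,
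\[
\E_\mu\bigl[f\cdot\one_E\bigl(\theta,g_{-i}^k(a_{-i})\bigr)\bigm|a_i\bigr]=0\quad\text{almost surely on }\{a_i\in C\}.
\]
\end{enumerate}
A countable union of admissible sets is admissible. Hence, there is a largest one up to null sets, and we denote it by $R_i^{k+1}$. The actions in $R_i^\infty\triangleq\bigcap_kR_i^k$ are called \emph{rigid}. Our main result is as follows.

\begin{thm}\label{thm: main}
Let $\mu$ be a BCE.
\begin{enumerate}
\item Let $k\in\{1,2,\ldots,\infty\}$. Then $\mu$ is the outcome of a pure equilibrium of order $k$ if and only if, for every $i$, $g_i^k(a_i)$ determines $a_i$ on $\{a_i\in R_i^k\}$. In that case, each player's signal can be taken to consist of her recommended action and at most one additional bit.
\item $\mu$ is the outcome of a possibly mixed belief-based equilibrium if and only if, for every $i$, $g_i^\infty(a_i)$ determines $\mu_{a_i}$ on $\{a_i\in R_i^\infty\}$.
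\end{enumerate}
\end{thm}

The conditions are necessary because a player who takes $a_i\in R_i^k$ holds the belief $g_i^k(a_i)$ in \emph{every} equilibrium with outcome $\mu$. For sufficiency, we attach a bit to each action at the step at which it is deleted. If (R2) fails, the bit comes from a split. If (R1) fails, the bit is correlated with the noise in an opponent's bit, so that it moves higher-order beliefs while saying nothing about $(a,\theta)$. In either case, the informativeness of the bit is chosen so that the resulting belief identifies the action. Example 2 shows that the bit cannot be dropped.
\par

In a finite game, the criterion reduces to linear algebra. Call an action \emph{played} if it has positive probability, and omit the other actions from $R_i^k$. For $\beta\in\Delta(A_{-i}\times\Theta)$, let $D_i(\beta)$ be the space of vectors $d\in\mathbb{R}^{A_{-i}\times\Theta}$ that vanish outside $\operatorname{supp}\beta$, sum to zero, and satisfy
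\[
d\cdot u_i(b,\cdot)=d\cdot u_i(b',\cdot)\quad\text{for all best responses }b,b'\text{ to }\beta.
\]
Partition each $R_j^k$ into \emph{$k$-classes} according to the value of $g_j^k$. A \emph{$k$-cell} for player $i$ is a set $\prod_{j\neq i}\Gamma_j\times\{\theta\}$, where each $\Gamma_j$ is a $k$-class of player $j$.

\begin{prop}\label{prop: finite}
Let $\mu$ be a BCE of a finite game, and let $N\triangleq\sum_i|A_i|$.
\begin{enumerate}
\item An action $a_i\in R_i^k$ belongs to $R_i^{k+1}$ if and only if $\mu_{a_i}$ is concentrated on the union of the $k$-cells and every $d\in D_i(\mu_{a_i})$ sums to zero on every $k$-cell. Two actions in $R_i^{k+1}$ lie in the same $(k+1)$-class if and only if their conjectures give each $k$-cell the same probability.
\item The sets $R_i^k$ and their classes are the same for all $k\geq2N$, including $k=\infty$.
\end{enumerate}
Consequently, when $u$ and $\mu$ are rational, the conditions of Theorem \ref{thm: main} can be checked in polynomial time.
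\end{prop}

We now return to price discrimination. There is one player, the seller. States and prices both range over $V=\{v_1,\ldots,v_K\}\subset(0,\infty)$, and the seller earns the price whenever the valuation is at least the price. A segmentation is a finitely supported distribution over posteriors, or markets, that averages to the prior. For nonempty $S\subset V$, let $x^S$ be the market with support $S$ in which all prices in $S$ earn the same revenue.

\begin{cor}\label{cor: prices}
Take any segmentation and optimal pricing rule. For each price $v_j$ that is charged, let $x^j$ be the distribution of valuations conditional on that price. The same joint distribution of prices and valuations arises from a segmentation with a deterministic optimal pricing rule if and only if there are no $j\neq\ell$ and $S$ with $x^j=x^\ell=x^S$. In that case, $2K$ segments suffice.
\end{cor}

\citet{kuwahara} observes that a \emph{direct} segmentation exists exactly when the $x^j$ are all distinct. By Corollary \ref{cor: prices}, additional segments resolve every coincidence except those at the markets $x^S$. His first counterexample has a coincidence of this kind, and his second does not.

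\section{The Polytope of Bayes Correlated Equilibria}\label{sec: generic}
In this section, the game is finite, so the BCE form a polytope. How much of it remains when redundant types are excluded? For pure strategies, each face is kept or lost as a whole, up to its boundary.

\begin{prop}\label{prop: faces}
In a finite game, for every $k\in\{1,2,\ldots,\infty\}$, the set of outcomes of pure equilibria of order $k$ is a union of relative interiors of faces of the BCE polytope.
\end{prop}

In particular, this set either contains the relative interior of the polytope or lies in its relative boundary. Example 1 is of the second kind. The next theorem shows that it is exceptional.
\par

Fix $I$, $A$, $\Theta$, and $\psi$. A statement holds for \emph{generic payoffs} if it holds for all $u\in\mathbb{R}^{I\times A\times\Theta}$ outside the zero set of some nonzero polynomial. A BCE is \emph{strict} if each played action is the unique best response to its conjecture. Following the terminology of \citet{bmv}, it is \emph{simple} if the played actions of each player have distinct first-order beliefs $g_i^1$.

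\begin{thm}\label{thm: dense}
In a finite game with $|\Theta|\geq2$ and generic payoffs, the BCE that are both strict and simple are dense in the BCE polytope. Moreover, every BCE in the relative interior of the polytope is the outcome of a pure equilibrium of order one.
\end{thm}

In such games, a designer who selects the equilibrium and has a continuous objective over outcomes obtains the same supremum with or without redundant types. She need not even rely on favorable tie-breaking. The assumption $|\Theta|\geq2$ is necessary, since with one state every belief-based equilibrium is a Nash equilibrium.
\par

Theorem \ref{thm: dense} leaves open the boundary, where linear objectives are maximized. To treat it, consider a BCE of a two-player game and a state $\theta$. Let $(B_1,B_2)$ be the largest pair of possibly empty sets of played actions such that
\[
\mu_{a_i}(B_{-i}\times\{\theta\})=1\quad\text{for all }a_i\in B_i\text{ and }i=1,2.
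\]
Then $C_\theta\triangleq B_1\times B_2\times\{\theta\}$ is the event that the recommendations make $\theta$ common knowledge.

\begin{thm}\label{thm: two}
Consider a finite game with generic payoffs, and allow mixed strategies.
\begin{enumerate}
\item With any number of players, every BCE in which no played action leaves its player certain of the state is the outcome of a belief-based equilibrium.
\item With two players, a BCE is the outcome of a belief-based equilibrium if and only if $a_1$ and $a_2$ are independent conditional on $C_\theta$, for every $\theta$ with $\mu(C_\theta)>0$.
\end{enumerate}
\end{thm}

All proofs are in the appendix.

\appendix
\section{Proofs}
\subsection{Proof of Theorem \ref{thm: main}}
We use the following fact repeatedly. If $\nu$ is obedient for $i$, so is its product with any bounded nonnegative function of $a_i$. For the indicator of a set $C$, apply the definition to the map that equals $\delta$ on $C$ and the identity elsewhere. The general case follows by approximation. Obedience is also preserved by sums and by increasing limits of finite mass.
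\par

Lemma \ref{lem: rigid} gives necessity. Lemmas \ref{lem: stable} to \ref{lem: construct} provide the construction needed for sufficiency.

\begin{lem}\label{lem: rigid}
In any equilibrium with outcome $\mu$, and for any $k\leq\infty$, we have $h_i^k(t_i)=g_i^k(a_i)$ almost surely on $\{a_i\in R_i^k\}$.
\end{lem}
\begin{proof}
The case $k=0$ is trivial, and the case $k=\infty$ follows from the finite cases. Suppose that the statement holds at $k$ for all players. Let $F\triangleq\{a_i\in R_i^{k+1}\}$ and $Z\triangleq(\theta,g_{-i}^k(a_{-i}))$. By (R1) and the induction hypothesis, $(\theta,h_{-i}^k)=Z$ almost surely on $F$. Given $t_i$, the action $a_i$ is independent of $(\theta,t_{-i})$. Hence, for every $E$,
\begin{equation}\label{eq: belief}
h_i^{k+1}(t_i)(E)=\Pb(Z\in E\mid t_i,a_i)\quad\text{almost surely on }F.
\end{equation}

Take any $B\subset T_i$, and define
\[
q\triangleq\Pb(t_i\in B\mid a,\theta),\qquad\bar q\triangleq\Pb(t_i\in B\mid a_i),\qquad f\triangleq q-\bar q.
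\]
Player $i$ could replace $a_i$ by $\delta(a_i)$ only when $t_i\in B$, or only when $t_i\notin B$. Thus, $q\mu$ and $(1-q)\mu$ are obedient for $i$. Since $1+f=q+(1-\bar q)$ and $1-f=(1-q)+\bar q$, the function $f$ is a split. Now (R2) gives
\[
\Pb(t_i\in B,\ Z\in E\mid a_i)=\Pb(t_i\in B\mid a_i)\,\Pb(Z\in E\mid a_i)\quad\text{almost surely on }F.
\]
As $B$ is arbitrary, the right-hand side of \eqref{eq: belief} equals $\Pb(Z\in E\mid a_i)=g_i^{k+1}(a_i)(E)$ on $F$. Letting $E$ range over a countable generating algebra completes the induction.
\end{proof}

A \emph{refinement} of $\mu$ is a random vector $(\theta,a,\xi)$, with $(a,\theta)\sim\mu$ and $\xi\in\{-1,0,1\}^I$, such that the measure $\Pb((a,\theta)\in\cdot\,,\ \xi_i=s)$ is obedient for $i$ for all $i$ and $s$. We regard it as the information structure with signals $(a_i,\xi_i)$. Playing $a_i$ is an equilibrium of this structure with outcome $\mu$, so Lemma \ref{lem: rigid} applies.

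\begin{lem}\label{lem: stable}
Let $(\theta,a,\xi)$ and $(\theta,a,\xi')$ be refinements on the same probability space, and let $k<\infty$. Suppose that, for every $i$, $\xi_i=\xi_i'$ whenever $a_i\notin R_i^k$. Then the beliefs of each order $m\leq k$ are almost surely the same in the two refinements.
\end{lem}
\begin{proof}
We use induction on $m$, the case $m=0$ being trivial. On $\{a_i\in R_i^m\}$, both beliefs equal $g_i^m(a_i)$ by Lemma \ref{lem: rigid}. The complementary event is observed by player $i$ in both refinements, and her two signals coincide on it because $R_i^k\subset R_i^m$. By the induction hypothesis, both beliefs are conditional distributions of the same random variable $(\theta,h_{-i}^{m-1})$. They therefore agree on this event as well.
\end{proof}

The next lemma chooses the informativeness of the bits. In a finite game, this only requires avoiding finitely many coincidences. For the general case, we use two standard facts. First, $\mathbb{R}$ contains a Cantor set that is algebraically independent over $\mathbb{Q}$ \citep{mycielski}. Second, every standard Borel space has a Borel injection into a Cantor set, and a Borel injection between standard Borel spaces has a Borel range and a Borel inverse \citep[Section 15]{kechris}.

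\begin{lem}\label{lem: code}
Let $L\subset R\subset A_i$, and let $p_n,r_n:R\to\mathbb{R}$ for $n\in\mathbb{N}$. Suppose that for almost every $b\in L$, some $r_n(b)$ is nonzero. Then there exist functions $\lambda_1,\lambda_{-1}:L\to(0,1)$ and $\Phi:\mathbb{R}^{\mathbb{N}}\to(A_i\times\{-1,1\})\cup\{\ast\}$ such that
\begin{align*}
\Phi\bigl((p_n(b)+s\lambda_s(b)r_n(b))_n\bigr)&=(b,s)&&\text{for almost every }b\in L\text{ and both }s=\pm1,\\
\Phi\bigl((p_n(b))_n\bigr)&=\ast&&\text{for almost every }b\in R\setminus L.
\end{align*}
\end{lem}
\begin{proof}
After discarding a null set, we may let $n(b)$ be the first $n$ with $r_n(b)\neq0$, for every $b\in L$. Take a Borel injection $\kappa:A_i\times\{-1,1\}\times[0,1]\to\mathbb{R}$ whose range is algebraically independent. The cosets $\kappa(b,s,z)+\mathbb{Q}$ are pairwise disjoint. Their union is Borel, and $(b,s,z)$ is a Borel function on it.
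\par

We call $z\in[0,1]$ a \emph{key}. Given a key, choose $\lambda_s(b)\in(0,1)$ so that
\begin{equation}\label{eq: code}
p_{n(b)}(b)+s\lambda_s(b)r_{n(b)}(b)\in\kappa(b,s,z)+\mathbb{Q}.
\end{equation}
This is possible because the coset is dense. Using the first suitable rational in a fixed enumeration makes the choice Borel in $(b,z)$. Say that a real sequence \emph{names} $(b',s')$ if one of its terms lies in $\kappa(b',s',z)+\mathbb{Q}$. By \eqref{eq: code}, the sequence attached to $(b,s)$ names $(b,s)$. A key is \emph{bad} for $b\in L$ if, for some $s$, this sequence also names another pair. A key is bad for $b\in R\setminus L$ if $(p_n(b))_n$ names any pair.
\par

We show that each $b$ has only countably many bad keys. If $b\notin L$, this holds because each $p_n(b)$ lies in at most one coset. Let $b\in L$, and fix $s$ and $n$. The $n$th term of the sequence attached to $(b,s)$ equals $\alpha+\gamma y$, where $y$ is the left-hand side of \eqref{eq: code} and
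\[
\gamma\triangleq r_n(b)/r_{n(b)}(b),\qquad\alpha\triangleq p_n(b)-\gamma p_{n(b)}(b)
\]
do not depend on the key. Suppose that under three distinct keys $z_1,z_2,z_3$, this term lies in $\kappa(b_m,s_m,z_m)+\mathbb{Q}$ with $(b_m,s_m)\neq(b,s)$. Then the six numbers $\kappa(b,s,z_m)$ and $\kappa(b_m,s_m,z_m)$, $m=1,2,3$, are distinct and hence algebraically independent. Yet they all lie in the field
\[
\mathbb{Q}\bigl(\alpha,\gamma,\kappa(b,s,z_1),\kappa(b,s,z_2),\kappa(b,s,z_3)\bigr),
\]
whose transcendence degree is at most five. This is a contradiction, so each pair $(s,n)$ accounts for at most two bad keys.
\par

The set of pairs $(b,z)$ with $z$ bad for $b$ is Borel. By Fubini's theorem, some key is bad only for a null set of actions. Fix such a key. Let $\Phi$ return the pair named by the first term that names a pair, and $\ast$ if there is none.
\end{proof}

\begin{lem}\label{lem: construct}
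There exist refinements $(\theta,a,\xi^k)$, $k=0,1,\ldots,\infty$, with the following properties for every $i$:
\begin{enumerate}
\item[(a)] $\xi_i^k=0$ if and only if $a_i\in R_i^k$, and $\operatorname{Var}(\xi_i^k\mid a,\theta)>0$ almost surely on $\{a_i\notin R_i^k\}$.
\item[(b)] In the $k$th refinement, $h_i^k$ determines $\xi_i^k$, and it determines $a_i$ on $\{a_i\notin R_i^k\}$.
\end{enumerate}
\end{lem}
\begin{proof}
We work on a probability space carrying $(a,\theta)\sim\mu$ and countably many independent uniform variables, which are used to draw the bits. Let $\xi^0\triangleq0$, and suppose that $\xi^k$ has been constructed. Let
\[
L_i\triangleq R_i^k\setminus R_i^{k+1},\qquad Y_i\triangleq(\theta,h_{-i}^k),
\]
where the beliefs are those of the $k$th refinement.
\par

\textbf{Step 1.} We find a function $\varphi_i$ of $(\theta,a,\xi^k)$, with values in $[-1,1]$ and equal to zero when $a_i\notin L_i$, such that:
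\begin{enumerate}
\item[(i)] $f_i\triangleq\E[\varphi_i\mid a,\theta]$ is a split for $i$;
\item[(ii)] for almost every $a_i\in L_i$, the signed measure $E\mapsto\E[\varphi_i\one_E(Y_i)\mid a_i]$ is nonzero.
\end{enumerate}
Splits can be pasted together along a countable partition of $A_i$. It thus suffices to cover $L_i$, up to a null set, by countably many sets on each of which such a function exists.
\par

First, for each $j\neq i$, consider the set of $a_i\in L_i$ with $\Pb(a_j\notin R_j^k\mid a_i)>0$. On this set, take
\[
\varphi_i\triangleq\tfrac12\bigl(\xi_j^k-\E[\xi_j^k\mid a,\theta]\bigr).
\]
Then $f_i=0$, which gives (i). By (b), $\xi_j^k$ is a function of $Y_i$, and by (a),
\[
\E[\varphi_i\,\xi_j^k\mid a_i]=\tfrac12\,\E\bigl[\operatorname{Var}(\xi_j^k\mid a,\theta)\bigm|a_i\bigr]>0.
\]
This gives (ii).
\par

Let $L_i'$ be the remaining part of $L_i$. It satisfies (R1), so Lemma \ref{lem: rigid} gives $Y_i=(\theta,g_{-i}^k(a_{-i}))$ almost surely on $\{a_i\in L_i'\}$. For a split $f$ and a set $E$, let $C(f,E)$ be the set of $a_i\in L_i'$ with $\E[f\one_E(Y_i)\mid a_i]\neq0$. On $C(f,E)$, the choice $\varphi_i\triangleq f$ satisfies (i) and (ii). Take a countable union of such sets with the largest possible measure. Its complement in $L_i'$ meets every $C(f,E)$ in a null set, and is therefore admissible. Since this complement is disjoint from $R_i^{k+1}$, it is null. This completes the covering.
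\par

\textbf{Step 2.} Take any functions $\lambda_1,\lambda_{-1}:L_i\to(0,1)$, one pair for each player. If $a_i\notin L_i$, let $\xi_i^{k+1}\triangleq\xi_i^k$. If $a_i\in L_i$, draw $\xi_i^{k+1}\in\{-1,1\}$, conditionally independently across players, according to
\begin{equation}\label{eq: draw}
\Pb(\xi_i^{k+1}=s\mid\theta,a,\xi^k)=\frac{\lambda_{-s}(a_i)}{\lambda_1(a_i)+\lambda_{-1}(a_i)}\bigl(1+s\lambda_s(a_i)\varphi_i\bigr).
\end{equation}
The two probabilities are positive and sum to one, so (a) holds at $k+1$. On $\{a_i\in L_i\}$, the measure $\Pb((a,\theta)\in\cdot\,,\ \xi_i^{k+1}=s)$ is a nonnegative function of $a_i$ times
\[
(1+s\lambda_sf_i)\mu=(1-\lambda_s)\mu+\lambda_s(1+sf_i)\mu,
\]
which is obedient for $i$ by (i). On $\{a_i\notin L_i\}$, the measure is the same as at stage $k$. Hence, $(\theta,a,\xi^{k+1})$ is a refinement. By Lemma \ref{lem: stable}, its beliefs of order $k$ are those of the $k$th refinement, whatever functions $\lambda_s$ are used. In particular, $Y_i$ is unchanged.
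\par

\textbf{Step 3.} Let $(E_n)$ enumerate a countable algebra generating the Borel sets of $\Theta\times H_{-i}^k$, and let
\[
p_n(a_i)\triangleq\Pb(Y_i\in E_n\mid a_i),\qquad r_n(a_i)\triangleq\E[\varphi_i\one_{E_n}(Y_i)\mid a_i].
\]
By \eqref{eq: draw} and $\E[\varphi_i\mid a_i]=0$, the belief at the signal $(a_i,s)$ of the new refinement satisfies
\[
h_i^{k+1}(E_n)=
\begin{cases}
p_n(a_i)+s\lambda_s(a_i)r_n(a_i)&\text{if }a_i\in L_i,\\
p_n(a_i)&\text{if }a_i\in R_i^{k+1}.
\end{cases}
\]
This expression does not involve the other players' functions $\lambda_s$. By (ii), we can choose player $i$'s functions by Lemma \ref{lem: code}, with $L=L_i$ and $R=R_i^k$.
\par

We now verify (b). The belief $h_i^{k+1}$ determines $h_i^k$, and hence $\xi_i^k$. If $\xi_i^k\neq0$, then $\xi_i^{k+1}=\xi_i^k$ and $h_i^k$ determines $a_i$. If $\xi_i^k=0$, apply $\Phi$ to $(h_i^{k+1}(E_n))_n$. It returns $(a_i,\xi_i^{k+1})$ when $a_i\in L_i$, and $\ast$ when $a_i\in R_i^{k+1}$. This completes the induction.
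\par

\textbf{Step 4.} The sequence $(\xi_i^k)_k$ changes at most once, from $0$ to $\pm1$. Let $\xi_i^\infty$ be its limit. For $s=\pm1$, the measures $\Pb((a,\theta)\in\cdot\,,\ \xi_i^k=s)$ increase to the corresponding measure for $\xi_i^\infty$. For $s=0$, that measure is the restriction of $\mu$ to $\{a_i\in R_i^\infty\}$. Thus, $(\theta,a,\xi^\infty)$ is a refinement, and it inherits (a). By Lemma \ref{lem: stable}, its beliefs of order $k$ agree with those of the $k$th refinement for every finite $k$. Therefore, it inherits (b) as well.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: main}]
\textbf{(part 1, only if)}
In a pure equilibrium of order $k$, $h_i^k$ determines $a_i$. By Lemma \ref{lem: rigid}, $h_i^k=g_i^k(a_i)$ on $\{a_i\in R_i^k\}$.
\par

\textbf{(part 1, if)}
Take the $k$th refinement of Lemma \ref{lem: construct}, which has at most two signals per action. The belief $h_i^k$ reveals whether $a_i\in R_i^k$. If $a_i\notin R_i^k$, it determines $a_i$ by (b). If $a_i\in R_i^k$, it equals $g_i^k(a_i)$ by Lemma \ref{lem: rigid}, and so determines $a_i$ by assumption. Hence, following the recommendations is a pure equilibrium of order $k$.
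\par

\textbf{(part 2, only if)}
In a belief-based equilibrium, $a_i$ is independent of $(a_{-i},\theta)$ given $h_i^\infty$. Hence, the distribution of $(a_{-i},\theta)$ given $(a_i,h_i^\infty)$ is a function $Q_i(h_i^\infty)$. Lemma \ref{lem: rigid} then gives
\[
\mu_{a_i}=\E[Q_i(h_i^\infty)\mid a_i]=Q_i(g_i^\infty(a_i))\quad\text{almost surely on }\{a_i\in R_i^\infty\}.
\]

\textbf{(part 2, if)}
Take the refinement $(\theta,a,\xi^\infty)$, and write $t_i=(a_i,\xi_i^\infty)$ and $h_i=h_i^\infty$. The hierarchy $h_i$ reveals whether $a_i$ is rigid. If it is not, $h_i$ determines $t_i$. If it is, (R1) implies that all the opponents' actions are rigid almost surely, so $t_{-i}=(a_{-i},0)$. The distribution of $(t_{-i},\theta)$ given $t_i$ is then described by $\mu_{a_i}$, which is determined by $h_i=g_i^\infty(a_i)$. In both cases, this distribution depends on $t_i$ only through $h_i$. Therefore, $a_i$ is independent of $(\theta,h_{-i},a_{-i})$ given $h_i$.
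\par

Let $\sigma_i(h_i)$ be the distribution of $a_i$ given $h_i$. By the chain rule, the distribution of $a$ given $(\theta,h)$ is $\prod_i\sigma_i(h_i)$. Thus, on the non-redundant structure with signals $h_i$, the profile $\sigma$ reproduces the distribution of $(\theta,h,a)$, and its outcome is $\mu$. Any deviation in that structure is also available in the refinement, with the same payoff. Hence, $\sigma$ is an equilibrium.
\end{proof}

\subsection{Proofs of Propositions \ref{prop: finite} and \ref{prop: faces} and Corollary \ref{cor: prices}}
\begin{proof}[Proof of Proposition \ref{prop: finite}]
Let $f$ be a split, and let $d\triangleq f(a_i,\cdot)\mu_{a_i}$. The action $a_i$ is optimal at both $\mu_{a_i}+d$ and $\mu_{a_i}-d$. Every other best response to $\mu_{a_i}$ must then tie with $a_i$ at both, so $d\in D_i(\mu_{a_i})$. Conversely, every sufficiently small $d\in D_i(\mu_{a_i})$ arises from a split that vanishes at the other actions of player $i$. Part 1 is now a restatement of (R1), (R2), and the definition of $g_i^{k+1}$.
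\par

By part 1, the sets and classes at step $k+1$ are obtained from those at step $k$ by a rule that does not depend on $k$. Once a step changes nothing, they remain constant. Consider the number of classes plus twice the number of deleted actions, summed over players. Classes never merge, and a deletion removes at most one class, so this number rises at every step that changes something. It never exceeds $2N$, which proves part 2. Each step requires only Gaussian elimination and comparisons of sums of entries of the conjectures.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop: faces}]
Let $\mu$ and $\mu'$ lie in the relative interior of the same face. They have the same support and the same binding obedience constraints. Hence, for each played action,
\[
D_i(\mu_{a_i})=D_i(\mu'_{a_i})\quad\text{and}\quad\mu'_{a_i}-\mu_{a_i}\in D_i(\mu_{a_i}).
\]
Suppose that $\mu$ and $\mu'$ have the same sets $R_i^k$ and the same $k$-classes, as they do for $k=0$. By Proposition \ref{prop: finite}, they have the same sets $R_i^{k+1}$. For $a_i\in R_i^{k+1}$, the vector $\mu'_{a_i}-\mu_{a_i}$ sums to zero on every $k$-cell, so the $(k+1)$-classes also agree. By induction and part 2 of Proposition \ref{prop: finite}, the classes agree for every $k\leq\infty$. The condition in part 1 of Theorem \ref{thm: main} says that all $k$-classes are singletons. It therefore holds for both $\mu$ and $\mu'$ or for neither.
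\end{proof}

\begin{proof}[Proof of Corollary \ref{cor: prices}]
A segmentation with a deterministic optimal pricing rule is a pure equilibrium of order one. Conversely, such an equilibrium with finitely many signals yields such a segmentation, once signals with the same posterior are merged. By Theorem \ref{thm: main}, it suffices to show that a charged price $v_j$ lies in $R^1$ if and only if $x^j=x^S$ for $S\triangleq\operatorname{supp}x^j$.
\par

With one player, the cells are the individual states, so $v_j\in R^1$ if and only if $D(x^j)=\{0\}$. Let $P$ be the set of optimal prices for $x^j$, and note that $P\subset S$. A vector $d$ on $S$ that sums to zero is described by its tail sums $d(\{\theta\geq v\})$, $v\in S$. The first of these is zero, and the other $|S|-1$ are free. Requiring $v\cdot d(\{\theta\geq v\})$ to be constant over $v\in P$ imposes $|P|-1$ independent equations. Thus, $\dim D(x^j)=|S|-|P|$, which is zero exactly when $x^j=x^S$.
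\end{proof}

\subsection{Proof of Theorem \ref{thm: dense}}
We first perturb the payoffs together with the outcome. We then show that, generically, the payoffs need not move.

\begin{lem}\label{lem: perturb}
Let the game be finite with $|\Theta|\geq2$, and let $\mu$ be a BCE for payoffs $u$. Then there are pairs $(u',\mu')$ arbitrarily close to $(u,\mu)$ such that $\mu'$ is a strict and simple BCE for $u'$, with the same prior.
\end{lem}
\begin{proof}
We make four arbitrarily small changes, and rename the resulting pair $(u,\mu)$ after each. None of them changes the set of played actions.
\par

\textbf{Step 1.} Let $\bar u_i(a)\triangleq\sum_\theta\psi(\theta)u_i(a,\theta)$, and define
\[
\mu'(a,\theta)\triangleq(1-\varepsilon)\mu(a,\theta)+\varepsilon\mu(a)\psi(\theta),\qquad u_i'(a,\theta)\triangleq\frac{u_i(a,\theta)-\varepsilon\bar u_i(a)}{1-\varepsilon}.
\]
Since $\sum_\theta\psi(\theta)u_i'(a,\theta)=\bar u_i(a)$, every obedience constraint has the same value at $(u',\mu')$ as at $(u,\mu)$. We may thus assume that all first-order beliefs have full support.
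\par

\textbf{Step 2.} Divide each player's played actions into \emph{groups} with the same conjecture. For a group $G$ of player $i$, denote this conjecture by $\beta_G$ and its marginal on $\Theta$ by $p_G$. For $b\in G$ and $\omega=(a_{-i},\theta)$, add $\varepsilon(2\beta_G(\omega)-\|\beta_G\|^2)$ to $u_i(b,\omega)$. Under a conjecture $\beta$, this bonus is worth
\[
\varepsilon\bigl(\|\beta\|^2-\|\beta-\beta_G\|^2\bigr).
\]
Unplayed actions receive no bonus. At $\beta_G$, the actions in $G$ receive a strictly larger bonus than all others, so the set of best responses to $\beta_G$ becomes exactly $G$.
\par

For $b\in G$, let $v_b(\theta)\triangleq\E_{\beta_G}[u_i(b,a_{-i},\theta)\mid\theta]$. We can add to $u_i(b,\cdot)$ any small function of $\theta$ with mean zero under $p_G$, without changing these best-response sets. Since $|\Theta|\geq2$, we can do this so that the vectors $v_b$, $b\in G$, are distinct.
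\par

\textbf{Step 3.} In the spirit of \citet{harsanyi}, we replace the randomization within each group by a weak signal about the state. For $b\in G$, define
\[
\rho(b)\triangleq\frac{\mu(b)}{\mu(G)},\qquad e_b\triangleq v_b-\sum_{b'\in G}\rho(b')v_{b'}.
\]
The vectors $e_b$, $b\in G$, are distinct and satisfy $\sum_{b\in G}\rho(b)e_b=0$. Each has mean zero under $p_G$, because all actions in $G$ tie at $\beta_G$. Moreover, on profiles of played actions, $\mu(a,\theta)/\prod_j\rho(a_j)$ depends on each $a_j$ only through its group. It follows that, for small $\eta>0$,
\[
\mu^\eta(a,\theta)\triangleq\mu(a,\theta)\prod_j\bigl(1+\eta e_{a_j}(\theta)\bigr)
\]
is a distribution with marginal $\psi$, and that
\[
\beta_G^\eta(a_{-i},\theta)\triangleq\beta_G(a_{-i},\theta)\prod_{j\neq i}\bigl(1+\eta e_{a_j}(\theta)\bigr)
\]
is a distribution with marginal $p_G$. Under $\mu^\eta$, the conjecture at $a_i\in G$ is $(1+\eta e_{a_i})\beta_G^\eta$.
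\par

Write $\langle e,e'\rangle\triangleq\sum_\theta p_G(\theta)e(\theta)e'(\theta)$. A player who is told $a_i\in G$ and takes $b\in G$ expects
\[
\beta_G^\eta\cdot u_i(b,\cdot)+\eta\langle e_{a_i},v_b\rangle+O(\eta^2).
\]
Add to $u_i(b,\cdot)$ the constant
\[
(\beta_G-\beta_G^\eta)\cdot u_i(b,\cdot)-\tfrac{\eta}{2}\langle e_b,e_b\rangle,
\]
which is $O(\eta)$. Up to terms that do not depend on $b\in G$, the expected payoff becomes
\[
-\tfrac{\eta}{2}\langle e_{a_i}-e_b,\ e_{a_i}-e_b\rangle+O(\eta^2).
\]
Since $p_G$ has full support, this is uniquely maximized at $b=a_i$ for small $\eta$. Actions outside $G$ remain strictly worse by continuity. Hence, $\mu^\eta$ is a strict BCE for the new payoffs.
\par

\textbf{Step 4.} Let $M$ be the convex set of outcomes with marginal $\psi$ that use only the played actions. All elements of $M$ near $\mu$ are strict BCE. Fix a state $\theta_0$. For distinct played actions $b,b'$ of one player, equality of their first-order beliefs under $\nu\in M$ implies
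\[
\nu(b,\theta_0)\nu(b')-\nu(b',\theta_0)\nu(b)=0.
\]
This polynomial does not vanish identically on $M$, as we see by recommending $b$ in state $\theta_0$ and $b'$ in all other states. The finitely many polynomials of this form are thus simultaneously nonzero on a dense subset of $M$. Any point of this subset close to $\mu$ is strict and simple.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: dense}]
Let $U\triangleq\mathbb{R}^{I\times A\times\Theta}$ and $\Delta\triangleq\Delta(A\times\Theta)$. Let $W\subset U\times\Delta$ be the semialgebraic set of pairs $(u,\mu)$ such that $\mu$ is a strict and simple BCE for $u$. We apply Hardt's triviality theorem \citep[Theorem 9.3.2]{bcr} to the projection onto $U$. It gives a finite semialgebraic partition of $U$ such that, for each piece $U'$, there are sets $F_0\subset F$ and a homeomorphism from $U'\times\Delta$ to $U'\times F$ that preserves the first coordinate and maps $W\cap(U'\times\Delta)$ onto $U'\times F_0$.
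\par

The boundaries of the pieces have dimension below $\dim U$, so they lie in the zero set of a nonzero polynomial. Let $u$ be interior to its piece, and let $\mu$ be a BCE for $u$. By Lemma \ref{lem: perturb}, $(u,\mu)$ lies in the closure of $W\cap(U'\times\Delta)$. Its image therefore lies in $\{u\}\times\overline{F_0}$, where the closure is taken in $F$. Mapping back, we find that $\mu$ lies in the closure of $\{\mu':(u,\mu')\in W\}$. This proves density.
\par

In particular, some simple BCE lies in the relative interior of the polytope. Following the recommendations in its direct structure is a pure equilibrium of order one. By Proposition \ref{prop: faces}, every point of the relative interior is the outcome of such an equilibrium.
\end{proof}

\subsection{Proof of Theorem \ref{thm: two}}
Fix a player $i$ and a set $E\subset A_{-i}\times\Theta$. A conjecture $\beta$ is \emph{pinned on $E$} if $0<\beta(E)<1$ and every $d\in D_i(\beta)$ sums to zero on $E$.

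\begin{lem}\label{lem: pinned}
For generic payoffs, the following holds for all $i$ and $E$. If $\beta$ and $\beta'$ are pinned on $E$ and $\beta(E)=\beta'(E)$, then $\beta=\beta'$.
\end{lem}
\begin{proof}
Take a nonempty set $B\subset A_i$ and a set $S\subset A_{-i}\times\Theta$ that meets both $E$ and its complement. Fix $b_0\in B$. Let $M$ be the matrix whose rows are the restrictions to $S$ of $u_i(b,\cdot)-u_i(b_0,\cdot)$, for $b\in B\setminus\{b_0\}$. Its entries vary freely with the payoffs, and the vectors $\one$ and $\one_E$ are linearly independent on $S$. Hence, for generic payoffs and all $B$, $S$, and $E$:
\begin{enumerate}
\item[(i)] if $|B|>|S|$, then $\ker M=\{0\}$;
\item[(ii)] if $|B|<|S|$, then the rows of $M$ together with $\one$ and $\one_E$ are linearly independent;
\item[(iii)] if $|B|=|S|$, then the rows of $M$ together with $\one$ form an invertible matrix.
\end{enumerate}
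In case (iii), the system $M\beta=0$, $\one\cdot\beta=1$ has a unique solution. Its mass on $E$ is a rational function $r_{B,S}$ of the payoff entries in $B\times S$.
\par

This function depends on every one of those entries. To see this, fix $(b,\omega)\in B\times S$ and a bijection from $B$ to $S$ that matches $b$ with $\omega$. Give payoff $\tau_{\omega'}>0$ to the matched pair containing $\omega'$, and zero to all unmatched pairs. Then
\[
r_{B,S}=\frac{\sum_{\omega'\in S\cap E}1/\tau_{\omega'}}{\sum_{\omega'\in S}1/\tau_{\omega'}},
\]
which is strictly monotone in $\tau_\omega$. Distinct pairs $(B,S)$ thus give distinct rational functions, and these take distinct values at generic payoffs.
\par

Now let $\beta$ be pinned on $E$, with support $S$ and set of best responses $B$. Then $\ker M=\mathbb{R}\beta\oplus D_i(\beta)$, so $|B|\leq|S|$ by (i). The vector $\one_E-\beta(E)\one$ is orthogonal to $\ker M$, and hence lies in the row space of $M$. By (ii), we must have $|B|=|S|$. Therefore, $\beta(E)=r_{B,S}$. This value identifies $(B,S)$, which in turn identifies $\beta$ by (iii).
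\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: two}]
Take payoffs satisfying Lemma \ref{lem: pinned}. Below, classes and cells are those for $k=\infty$. By Theorem \ref{thm: main}, a BCE is the outcome of a belief-based equilibrium if and only if the conjecture is constant on each class.
\par

By Proposition \ref{prop: finite}, the actions in a class induce the same distribution over cells, and their spaces $D_i(\mu_{a_i})$ consist of vectors that sum to zero on every cell. Call the class \emph{degenerate} if this distribution is concentrated on one cell. In a nondegenerate class, all the conjectures are pinned on a common cell and give it the same probability. By Lemma \ref{lem: pinned}, the conjecture is constant on every nondegenerate class. Since an action in a degenerate class leaves its player certain of the state, part 1 follows.
\par

\textbf{(part 2, only if)}
Let $C_\theta=B_1\times B_2\times\{\theta\}$ have positive probability. Suppose that each $B_i$ lies within a single $k$-class, as it does for $k=0$. Then the conjectures at all actions in $B_i$ are concentrated on one and the same $k$-cell. By Proposition \ref{prop: finite}, each $B_i$ lies within a single $(k+1)$-class. Thus, $B_1$ lies within a single class, and the conjecture is constant on $B_1$. This means that $a_1$ and $a_2$ are independent conditional on $C_\theta$.
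\par

\textbf{(part 2, if)}
It remains to consider a degenerate class, say $\Gamma_1$ of player 1, whose conjectures are concentrated on $\Gamma_2\times\{\theta\}$.
\par

First, suppose that $\Gamma_2$ is degenerate. Some action in $\Gamma_2$ is played together with an action in $\Gamma_1$ in state $\theta$, so the conjectures on $\Gamma_2$ are concentrated on $\Gamma_1\times\{\theta\}$. Hence, $\Gamma_1\times\Gamma_2\times\{\theta\}\subset C_\theta$. Independence conditional on $C_\theta$ then implies that the conjecture is constant on $\Gamma_1$.
\par

Next, suppose that $\Gamma_2$ is nondegenerate. Its actions share a conjecture $\beta$, so $\mu(a_1,a_2,\theta)=\mu(a_2)\beta(a_1,\theta)$ for all $a_2\in\Gamma_2$. For $a_1\in\Gamma_1$ and $a_2\in\Gamma_2$, we obtain
\[
\mu_{a_1}(a_2,\theta)=\frac{\mu(a_2)\beta(a_1,\theta)}{\sum_{b\in\Gamma_2}\mu(b)\beta(a_1,\theta)}=\frac{\mu(a_2)}{\mu(\Gamma_2)},
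\]
which does not depend on $a_1$. The conjecture is constant on $\Gamma_1$ in this case as well.
\end{proof}

\end{document}
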